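\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Characterization of the Normal, Gamma and Symmetric Two-Point Distributions by Linear Forms with Arbitrary Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a vector of $n$ i.i.d.\ nondegenerate real random variables, and let $A$ be a random $n\times n$ matrix, independent of $X$, which is not almost surely a signed permutation matrix. We prove, with no other assumption, that $AX\eqd X$ is possible only for the normal, gamma (up to sign) and symmetric two-point laws. If $A$ takes finitely many values, the gamma law must be exponential. For independent components with different laws we find the form of $A$, provided that they all have finite means and nonconstant absolute values, or that each support is unbounded or contains zero or an interval. After rescaling, $A$ is orthogonal on the normal components, stochastic on the gamma components and monomial on the rest.
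\end{abstract}

\section{Introduction}\label{s1}

By the theorem of Darmois and Skitovich, a variable that enters two independent linear forms of independent random variables is normal (see \cite{KLR}). Zinger and Linnik \cite{ZL70} allowed the coefficients to be random and again arrived at the normal law. Chistyakov and G\"otze \cite{CG} later described, under restrictions on the random coefficients, when two such forms are independent. As is recalled in \cite{KV}, Zinger expected that related properties would single out other laws as well. Such properties have since been found for the hyperbolic secant, two-point and exponential laws \cite{K19a,K19b,KV}; see \cite{K22} for discrete analogues and \cite{F} for analogues on groups. In each of these examples the coefficients are specially chosen for the law at hand. The examples do not tell us which laws can appear at all.

Klebanov and Vol'kovich \cite{KV} noticed that their two forms are more than independent: they reproduce the original pair. If $X_1,X_2$ are i.i.d.\ exponential and $\varepsilon$ is an independent Bernoulli variable with mean $p$, then
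\begin{equation}\label{kv}
\bigl((1-p)X_1+\varepsilon X_2,\; pX_1+(1-\varepsilon)X_2\bigr)\eqd (X_1,X_2).
\end{equation}
A rotation does the same for a centered normal pair, and splitting $X_1+X_2$ in an independent beta proportion does it for a gamma pair. We study the general relation
\begin{equation}\label{main}
AX\eqd X,
\end{equation}
where $X$ has $n$ independent components and $A$ is a random $n\times n$ matrix independent of $X$. Thus the $n$ forms are independent and are distributed as the $n$ variables. Both the law of $X$ and the law of $A$ are unknown. The entries of $A$ may be dependent, unbounded and of either sign, and $A$ may be singular.

For i.i.d.\ nondegenerate components we find all possible laws. Unless $A$ only permutes the variables and changes signs, the law is normal, gamma (up to sign) or symmetric two-point (Theorem \ref{th2}). If $A$ takes finitely many values, as in (\ref{kv}), the only gamma law left is the exponential one (Theorem \ref{th3}). Both statements rest on Theorem \ref{th1}, which gives the form of $A$ for components with different laws, under either of the conditions (C1), (C2) below. It shows that (\ref{main}) forces $A$ to conserve exactly a weighted sum of squares of the normal components and a weighted sum of the gamma components, and that no other components can be mixed.

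The closest results known to us take such a conservation law as a hypothesis. Lukacs' theorem \cite{L55} is the case of a $2\times2$ stochastic matrix with equal columns. McKinlay \cite{McK} relates stochastic matrices that preserve a gamma vector to Dirichlet limits of their products. Muratov and Zuyev \cite{MZ} obtain gamma fixed points for mass-conserving exchanges along an infinite sequence. Courtade \cite{C} describes the equilibria of random energy-conserving collisions.

The first half of our proof replaces $A$ by a random projection with a nonrandom kernel. The idea comes from the theory of idempotent measures on matrix semigroups \cite{HM}, and we prove directly the part that we need. The second half classifies these projections. There we use a tail inequality of the kind introduced by Zinger \cite{Z58}, and the passage from regression to a differential equation due to Lukacs and Laha \cite{L55,LL}.

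\section{Independent variables reproduced by linear forms with random coefficients}\label{s2}

Throughout, $X=(X_1,\dots,X_n)^T$ has independent nondegenerate real components. Its support is the product $S=S_1\times\dots\times S_n$ of their supports, and it spans $\R^n$. A random matrix $A$ \emph{preserves} $X$ if it is independent of $X$ and (\ref{main}) holds. For a set $B$ of indices, $\bar B$ is its complement and $x_B$ is the part of $x$ indexed by $B$, padded with zeros when convenient. The coordinate vectors are $e_1,\dots,e_n$. A matrix is \emph{monomial} if each row and each column has exactly one nonzero entry. It is \emph{stochastic} if its entries are nonnegative and each column sums to one.

A variable is \emph{standard gamma} with shape $\alpha>0$ if it has density $x^{\alpha-1}e^{-x}/\Gamma(\alpha)$, $x>0$. Any nonzero multiple of it, positive or negative, is called \emph{gamma}, and \emph{exponential} if $\alpha=1$. Let $\cN$, $\cG$ and $\cR$ be the sets of indices of the normal, the gamma and the remaining components of $X$. We call $X$ \emph{standardized} if its normal components have variance one and its gamma components are standard; their shapes are denoted by $\alpha_j$. This can always be arranged by replacing $X$ and $A$ with $DX$ and $DAD^{-1}$ for a diagonal matrix $D$. Such a change does not affect the following two conditions.
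\begin{enumerate}
\item[(C1)] Each $S_j$ is unbounded, or contains $0$, or contains an open interval.
\item[(C2)] For each $j$, the variable $|X_j|$ is nondegenerate and $\E|X_j|<\infty$.
\end{enumerate}

\begin{thm}\label{th1}
Let $X$ be standardized and satisfy {\rm (C1)} or {\rm (C2)}. A random matrix $A$ independent of $X$ preserves $X$ if and only if it is a.s.\ block diagonal with respect to the partition $\cN,\cR,\cG$ and its blocks have the following properties.
\begin{enumerate}
\item Almost every value of $A_{\cN}$ is an orthogonal matrix that fixes $\E X_{\cN}$.
\item Almost every value of $A_{\cR}$ is a monomial matrix that maps the law of $X_{\cR}$ to itself.
\item Almost every value of $A_{\cG}=(a_{ij})$ is stochastic, and for all $t_i>0$
\begin{equation}\label{gam}
\E\prod_{j\in\cG}\Bigl(\sum_{i\in\cG}t_ia_{ij}\Bigr)^{-\alpha_j}=\prod_{i\in\cG}t_i^{-\alpha_i}.
\end{equation}
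\end{enumerate}
\end{thm}

We shall use three classical theorems.
\begin{itemize}
\item (Darmois--Skitovich, see \cite{KLR}.) If $\xi_1,\dots,\xi_m$ are independent and $\sum a_j\xi_j$ is independent of $\sum b_j\xi_j$, where $a_j,b_j$ are constants, then every nondegenerate $\xi_j$ with $a_jb_j\ne0$ is normal.
\item (Cram\'er, see \cite{KLR}.) If a finite sum of independent nondegenerate variables is normal, then every summand is normal.
\item (See \cite[Section 1.2]{H}.) A probability measure $\rho$ on a locally compact group with $\rho*\rho=\rho$ is the Haar measure of a compact subgroup.
\end{itemize}

The proof of Theorem \ref{th1} needs three lemmas. The first is the source of conditions (C1) and (C2). Note that each of them makes every $|X_j|$ nondegenerate.

\begin{lem}\label{l1}
{\rm (a)} If every $|X_j|$ is nondegenerate, then a seminorm on $\R^n$ which is constant on $S$ is identically zero.

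{\rm (b)} Let $u$ be a random vector such that $\la u,x\ra$ has the same law for all $x\in S$. Suppose that {\rm (C1)} holds, or that {\rm (C2)} holds and $\E\|u\|<\infty$. Then $u=0$ a.s.
\end{lem}

\begin{proof}
(a) Let the seminorm $N$ equal $c$ on $S$. Choose $a,b\in S$ with $|a_j|<|b_j|$ for all $j$. The coordinate box with opposite vertices $a$ and $b$ has all its vertices in $S$, so $N\le c$ on this box. Since $(a_j+b_j)(b_j-a_j)>0$, the point $a+t(a+b)$ is interior to the box for small $t>0$. Hence $(1+t+\delta)a+tb$ lies in the box for some $\delta>0$, and
\[
(1+t+\delta)c\le N\bigl((1+t+\delta)a+tb\bigr)+N(tb)\le(1+t)c .
\]
Thus $c=0$. Since $S$ spans $\R^n$, we get $N=0$.

(b) Under (C2), apply (a) to $N(x)=\E|\la u,x\ra|$. Assume (C1). If $x,x'\in S$ differ only in the $j$th coordinate, then $(x_j'-x_j)u_j=\la u,x'\ra-\la u,x\ra$, and these differences form a tight family. So $u_j=0$ a.s.\ when $S_j$ is unbounded. Choose $x\in S$ so that, for every bounded $S_j$, the coordinate $x_j$ is zero or is interior to $S_j$. For some $c>1$ we have $cx_j\in S_j$ for all these $j$. Therefore $\la u,x\ra\eqd c\la u,x\ra$, and the common law is concentrated at zero. Since $S$ spans $\R^n$, we get $u=0$.
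\end{proof}

By a \emph{random projection along} a nonrandom subspace $K$ we mean a random matrix $\Pi$ such that $\Pi k=0$ for $k\in K$ and $\Pi x-x\in K$ for all $x$.

\begin{lem}\label{l2}
Let $A$ preserve $X$, and let $\lambda$ be the law of $A$. There is a nonempty set $\cT$ of matrices, all of the same rank, such that for every $M\in\cT$:
\begin{enumerate}
\item[{\rm (a)}] $MA_0\in\cT$ and $MA_0X\eqd MX$ for every fixed $A_0$ in the support of $\lambda$;
\item[{\rm (b)}] $X$ is preserved by a random projection along $\ker M$.
\end{enumerate}
\end{lem}

\begin{proof}
Take a basis $x^1,\dots,x^n$ of $\R^n$ in $S$. There is $\delta>0$ such that $\max_k\|Mx^k\|\ge2\delta\|M\|$ for every matrix $M$, where $\|M\|$ is the operator norm. Put $\eta=\min_k\p\{\|X-x^k\|<\delta\}>0$. Then $\p\{\|MX\|\ge\delta\|M\|\}\ge\eta$ for every $M$. So any random matrix $U$ that preserves $X$ satisfies
\begin{equation}\label{tight}
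\p\{\|U\|>t\}\le\eta^{-1}\,\p\{\|X\|>\delta t\},\qquad t>0 .
\end{equation}
This applies to products of independent copies of $A$. Hence the averages $m^{-1}\sum_{k=1}^m\lambda^{*k}$ are tight, where $*$ is convolution with respect to matrix multiplication. Let $\nu$ be a weak limit point as $m\to\infty$. Then $\lambda*\nu=\nu*\lambda=\nu$, and consequently $\nu*\nu=\nu$. Let $U,U',U''$ have law $\nu$ and be independent of each other and of $X$. They preserve $X$. Let $\cT$ be the support of $\nu$. It is closed under multiplication, and under multiplication on either side by elements of the support of $\lambda$.

For a bounded continuous function $h$ on matrices put $F(N)=\E h(UN)$. Then $F$ is bounded and continuous, and $\E F(U'N)=F(N)$. It follows that
\[
\E\bigl(F(U'U'')-F(U'')\bigr)^2=\E F(U'U'')^2-\E F(U'')^2=0 .
\]
By continuity, $F(MN)=F(N)$ for all $M,N\in\cT$. As $h$ is arbitrary, $UMN\eqd UN$. Integrating over $N$, we obtain for every $M\in\cT$
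\begin{equation}\label{sand}
UMU'\eqd U,\qquad UMX\eqd UMU'X\eqd X .
\end{equation}

The rank of $UU'$ is at most the rank of either factor, and has the same law. So the independent matrices $U$ and $U'$ have a.s.\ the same rank, which is therefore a constant $r$. Every $M\in\cT$ is a limit of matrices of rank $r$, so its rank is at most $r$. By (\ref{sand}) its rank is at least $r$.

Fix $M\in\cT$, let $L$ be its range, and put $Z=MX$. For $N\in\cT$ let $g(N):L\to L$ be the restriction of $MN$ to $L$. It is invertible, because $MNM\in\cT$ has rank $r$. By (\ref{sand}),
\[
g(U)g(U')=g(UMU')\eqd g(U).
\]
Thus the law of $g(U)$ is the Haar measure of a compact subgroup $G$ of $GL(L)$. Since $g$ is continuous, $g(\cT)\subset G$. Also $g(U)Z=MUMX\eqd Z$, so the law of $Z$ is invariant under every element of $G$.

If $A_0$ is in the support of $\lambda$, then $A_0U\in\cT$ a.s., and
\[
MA_0X\eqd MA_0UMX=g(A_0U)Z\eqd Z .
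\]
This proves (a). For (b), put $\Pi=Ug(U)^{-1}M$. It vanishes on $\ker M$ and $M\Pi=M$, so it is a random projection along $\ker M$. Conditioning on $U$, we get $\Pi X=Ug(U)^{-1}Z\eqd UZ\eqd X$.
\end{proof}

\begin{lem}\label{l3}
Let $X$ satisfy {\rm (C1)} or {\rm (C2)} and be preserved by a random projection $\Pi$ along $K$. Then there are a partition of $\{1,\dots,n\}$ into blocks and numbers $c_j\ne0$ such that
\[
K=\Bigl\{x:\ \sum_{j\in B}c_jx_j=0\ \text{ for every block }B\Bigr\},
\]
and $c_jX_j$ is standard gamma whenever the block of $j$ has more than one element.
\end{lem}

\begin{proof}
If $\varphi$ is constant on the cosets of $K$, then $\varphi(\Pi X)=\varphi(X)$. Hence
\begin{equation}\label{cond}
\E\,h(X)\varphi(X)=\E\,h(\Pi X)\varphi(X)
\end{equation}
for bounded Borel $\varphi$ of this kind and integrable $h(X)$. Since $\Pi x$ depends only on $x+K$, this says that the law of $\Pi x$ is a version of the conditional law of $X$ given $X+K=x+K$. This version is weakly continuous in $x$.

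Call a set $B$ of indices \emph{separated} if $k_B\in K$ for every $k\in K$. Then $\bar B$ is separated too, and $X+K$ carries the same information as the pair $X_B+K$, $X_{\bar B}+K$. By independence, the conditional law of $X_B$ given $X+K$ depends only on $X_B$. By continuity, for separated $B$,
\begin{equation}\label{sep}
(\Pi x)_B\eqd(\Pi x')_B\qquad\text{for all }x,x'\in S\text{ with }x_B=x'_B .
\end{equation}
Under (C2), inequality (\ref{tight}) gives $\E\|\Pi\|<\infty$. So Lemma \ref{l1}(b) is available for the vectors built from $\Pi$ below.

\smallskip
\emph{Step 1. No $e_j$ lies in $K$.} If $e_j\in K$, then $\{j\}$ is separated and $\Pi x$ does not depend on $x_j$. By (\ref{sep}), $(\Pi x)_j$ has the same law for all $x\in S$. By Lemma \ref{l1}(b) the $j$th row of $\Pi$ vanishes. Then $X_j=0$, a contradiction.

\smallskip
\emph{Step 2. If $S_j$ is unbounded and $\Pi e_j$ has a.s.\ at most one nonzero coordinate, then $e_j\perp K$.} Let $B$ be the set of those $i$ for which $e_i-b_ie_j\in K$ for some number $b_i$. By Step 1, $b_i$ is unique and nonzero, and $b_j=1$. Put $s(x)=\sum_{i\in B}b_ix_i$, so that $x_B-s(x)e_j\in K$. Since $\Pi e_j-e_j\in K$, we have $\Pi e_j=e_J/b_J$ for a random index $J\in B$. Thus
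\begin{equation}\label{one}
\Pi x=s(x)\,e_J/b_J+\Pi x_{\bar B}.
\end{equation}
In particular $s(X)\eqd s(\Pi X)=s(X)+s(\Pi X_{\bar B})$, and the last two summands are independent. The characteristic function of $s(\Pi X_{\bar B})$ therefore equals $1$ near the origin, so this variable is zero. Since $S$ spans $\R^n$, almost surely $s(\Pi x)=s(x)$ for all $x$. Hence $s$ vanishes on $K$, and $B$ is separated.

Let $i\in B$ with $\p\{J\ne i\}>0$, and let $h$ be continuous with compact support. Let $|x_j|\to\infty$ in $S_j$, keeping the other coordinates of $x\in S$ fixed. By (\ref{one}),
\[
\E\,h\bigl((\Pi x)_i\bigr)\longrightarrow\E\bigl[h\bigl((\Pi x_{\bar B})_i\bigr);\,J\ne i\bigr].
\]
By (\ref{sep}) the limit does not depend on $x_{\bar B}$. Apply Lemma \ref{l1}(b) under the conditional probability given $J\neq i$. It shows that $(\Pi x_{\bar B})_i=0$ for all $x$, a.s.\ on the event $J\ne i$. So $(\Pi X)_B$, and hence $X_B$, has a.s.\ at most one nonzero coordinate. The components of $X$ are independent and nondegenerate, so $B=\{j\}$. Then $s(x)=x_j$, and this function vanishes on $K$.

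\smallskip
\emph{Step 3. Reduction to finite moments.} Suppose that $S_j$ is unbounded and $e_j\perp K$. Then $(\Pi x)_j=x_j$, and the complement $B$ of $\{j\}$ is separated. By (\ref{sep}), the vectors $(x_j-x_j')(\Pi e_j)_B$ with $x_j,x_j'\in S_j$ form a tight family, so $(\Pi e_j)_B=0$. The $j$th row and column of $\Pi$ are thus those of the identity matrix. We declare $\{j\}$ a block and delete this index; the hypotheses of the lemma hold for the remaining ones.

After all such deletions, Step 2 shows that for each unbounded $S_j$ the vector $\Pi e_j$ has at least two nonzero coordinates with positive probability. So there are $i\ne k$ and $\delta,R>0$ for which the event
\[
\Omega_j=\bigl\{|\Pi_{ij}|>\delta,\ |\Pi_{kj}|>\delta,\ \|\Pi(X-X_je_j)\|\le R\bigr\}
\]
has positive probability. This event is independent of $X_j$. Put $q(t)=\p\{\max_l|X_l|>t\}$. For $t\ge R$,
\[
\p(\Omega_j)\,\p\{|X_j|>2t/\delta\}\le\p\bigl\{|(\Pi X)_i|>t,\ |(\Pi X)_k|>t\bigr\}\le q(t)^2 .
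\]
Summing over these $j$, we find $C>1$ such that $q(Ct)\le Cq(t)^2$ for all large $t$. Starting from a large $t_0$ with $Cq(t_0)\le1/2$, we get $Cq(C^mt_0)\le2^{-2^m}$. Thus $X$ has moments of all orders, and by (\ref{tight}) so does $\Pi$. The statement of the lemma is invariant under rescaling of the coordinates, so we may assume that all variances equal one.

\smallskip
\emph{Step 4. The blocks.} Put $W=K^\perp$ and $P=\E\Pi$. Let $\psi_j$ be the logarithm of the characteristic function of $X_j$ near the origin, with $\psi_j(0)=0$. For small $t\in\R^n$ let $m(t)$ be the vector with coordinates $\psi_j'(t_j)$, and let $D(t)$ be the diagonal matrix with entries $\psi_j''(t_j)$. Taking $h(x)=x$ and $\varphi(x)=e^{\mathrm{i}\la t,x\ra}$ in (\ref{cond}), we get
\begin{equation}\label{reg}
m(t)=Pm(t)\qquad\text{for small }t\in W .
\end{equation}
Differentiation along $w\in W$ gives $D(t)w=PD(t)w$. At $t=0$ this reads $Pw=w$. As $P$ vanishes on $K$, it is the orthogonal projection onto $W$. Then $D(t)P=PD(t)P$, and transposition shows that $D(t)$ commutes with $P$.

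Define the blocks as the connected components of the graph in which $j$ and $k$ are joined when $P_{jk}\ne0$. Each block $B$ is separated, and $W$ is the direct sum of the spaces $W_B=\{w_B:w\in W\}$. The commutation relation gives
\begin{equation}\label{eq2}
\psi_j''(t_j)=\psi_k''(t_k)\qquad\text{for }j,k\in B\text{ and small }t\in W_B .
\end{equation}
By Step 1, no coordinate with index in $B$ vanishes identically on $W_B$.

Suppose that $\dim W_B\ge2$. For each $j\in B$ there are then $k\in B$ and $t\in W_B$ with $t_k=0$ and $t_j\ne0$. By (\ref{eq2}), $\psi_j''=-1$ near the origin, so $X_j$ is normal. Since $B$ is connected, $P$ is not the identity on the coordinates in $B$, and there is a nonzero $v\in K$ supported in $B$. The vector $X_B$ is normal with identity covariance, so $\la v,X\ra$ is independent of $PX$, that is, of $X+K$. By (\ref{cond}) and continuity, $\la v,\Pi x\ra\eqd\la v,X\ra$ for all $x\in S$. This contradicts Lemma \ref{l1}(b). Hence each $W_B$ is spanned by one vector, whose coordinates in $B$ are all nonzero.

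\smallskip
\emph{Step 5. The gamma law.} For a block $\{j\}$ take $c_j=1$. Let $B$ be a larger block, and let $w$ be a unit vector spanning $W_B$. Put $s(x)=\la w,x\ra$ and $\Psi(\tau)=\sum_{j\in B}\psi_j(\tau w_j)$. By (\ref{reg}), $m(\tau w)_B$ is proportional to $w$, and the factor is $\Psi'(\tau)$. So for $j\in B$ and small $\tau$,
\begin{equation}\label{pow}
\psi_j(\tau w_j)=w_j^2\Psi(\tau),\qquad\psi_j'(\tau w_j)=w_j\Psi'(\tau),\qquad\psi_j''(\tau w_j)=\Psi''(\tau).
\end{equation}
Take a unit vector $v\in K$ supported in $B$. The nonnegative quadratic form $Q(x)=\E\la v,\Pi x\ra^2$ is constant on the cosets of $K$. Therefore
\[
Q(x)=a\,s(x)^2+2s(x)\ell(x_{\bar B})+Q(x_{\bar B})
\]
for a constant $a$ and a linear function $\ell$. By (\ref{sep}), on $S$ this expression does not depend on $x_{\bar B}$. Since $s$ takes at least two values on $S$, both $\ell(x_{\bar B})$ and $Q(x_{\bar B})$ are constant on $S$. Each $S_j$ has at least two points, so $\ell=0$. Lemma \ref{l1}(a), applied to $Q(x_{\bar B})^{1/2}$, gives $Q(x_{\bar B})=0$. Now (\ref{cond}) yields
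\[
\E\bigl[\la v,X\ra^2e^{\mathrm{i}\tau s(X)}\bigr]=a\,\E\bigl[s(X)^2e^{\mathrm{i}\tau s(X)}\bigr].
\]
By (\ref{pow}) and $v\perp w$, this is the equation $\Psi''=a\bigl(\Psi''+(\Psi')^2\bigr)$. Put $\theta=\E s(X)$, so that $\Psi'(0)=\mathrm{i}\theta$ and $\Psi''(0)=-1$. Setting $\tau=0$ gives $a=1/(1+\theta^2)$, and hence
\[
\theta^2\Psi''=(\Psi')^2 .
\]
If $\theta=0$, then $\Psi'$ vanishes near the origin, contrary to $\Psi''(0)=-1$. So $\theta\ne0$ and $\Psi(\tau)=-\theta^2\log(1-\mathrm{i}\tau/\theta)$. Put $c_j=\theta w_j$. By (\ref{pow}), the characteristic function of $c_jX_j$ equals $(1-\mathrm{i}\tau)^{-c_j^2}$ near the origin. The gamma law is determined by its moments, so $c_jX_j$ is standard gamma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $A$ preserve $X$. Fix $A_0$ in the support of its law and $M$ in the set $\cT$ of Lemma \ref{l2}. Then $M'=MA_0$ is in $\cT$ and has the same rank $r$ as $M$. Apply Lemma \ref{l3} to $\ker M$ and $\ker M'$. As $X$ is standardized, we can take all $c_j=1$. Let $V$ and $V'$ be the $r\times n$ matrices whose rows are the indicators of the blocks of the two partitions. Thus $\ker V=\ker M$ and $\ker V'=\ker M'$.

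Write $V=HM$. Then $VA_0=HM'$ vanishes on $\ker V'$, so
\begin{equation}\label{VA}
VA_0=TV'
\end{equation}
for an $r\times r$ matrix $T$. Put $Z=VX$ and $Z'=V'X$. By Lemma \ref{l2}(a),
\[
TZ'=HMA_0X\eqd HMX=Z .
\]
Each of $Z$ and $Z'$ has independent nondegenerate components, namely the $X_j$ with $j\in\cN\cup\cR$ and some standard gamma variables. In particular $T$ is invertible, and the two vectors have equally many non-normal components.

Consider a column of $T$ that belongs to a non-normal component of $Z'$. By the Darmois--Skitovich theorem it has just one nonzero entry. By Cram\'er's theorem this entry is in the row of a non-normal component of $Z$. Since $T$ is invertible, we obtain a bijection between the non-normal columns and the non-normal rows. The normal part of $TZ'$ is $T_{\cN}X_{\cN}$, where $T_{\cN}$ is a square matrix. It has the law of $X_{\cN}$, so $T_{\cN}$ is orthogonal and fixes $\E X_{\cN}$. Every other component of $TZ'$ has the form $cZ'_k+\la b,X_{\cN}\ra$ with $Z'_k$ non-normal. It is independent of $T_{\cN}X_{\cN}$, and hence of $X_{\cN}$. Different shifts of a probability law are different, so $b=0$. Consequently the bijection matches $\cR$ with $\cR$, and it matches the standard gamma components with one another, with $c=1$.

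By (\ref{VA}), the rows of $A_0$ with indices in $\cN\cup\cR$ are as stated in the theorem. Adding the other rows of (\ref{VA}), we get
\begin{equation}\label{mass}
\sum_{i\in\cG}(A_0x)_i=\sum_{j\in\cG}x_j,\qquad x\in\R^n .
\end{equation}
Since $AX\in S$ a.s.\ and $S$ is closed, $A_0S\subset S$. So $(A_0x)_i\ge0$ for $i\in\cG$ and $x\in S$. If also $x_{\cG}=0$, then (\ref{mass}) gives $(A_0x)_{\cG}=0$. Such points $x\in S$ span the subspace $\{x_{\cG}=0\}$, so $A_0$ is block diagonal. Taking $x\in S$ with $x_{\cG}=e_j$, we see that its block on $\cG$ is stochastic.

Finally, let $A$ be any random matrix, independent of $X$, whose values have the block form just found. Given $A$, the three parts of $AX$ are independent, and the parts indexed by $\cN$ and $\cR$ have the laws of $X_{\cN}$ and $X_{\cR}$. So $A$ preserves $X$ if and only if $A_{\cG}X_{\cG}\eqd X_{\cG}$. Equality of the Laplace transforms at the point $(t_i-1)_{i\in\cG}$ is relation (\ref{gam}). By homogeneity, (\ref{gam}) holds for all $t_i\geq 1$ if and only if it holds for all $t_i>0$.
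\end{proof}

Three questions are raised by Theorem \ref{th1}.
\begin{enumerate}
\item[1)] Can conditions (C1) and (C2) be dropped for identically distributed components?
\item[2)] The matrix in (\ref{kv}) takes only two values. Are there relations with finitely many values for the other gamma laws?
\item[3)] When can each of two different vectors be obtained from the other by linear forms with random coefficients?
\end{enumerate}

{\it We begin with identically distributed components.} Here only one new law appears. We call a law \emph{symmetric two-point} if it gives mass $1/2$ to each of $c$ and $-c$ for some $c>0$.

\begin{thm}\label{th2}
Let $X_1,\dots,X_n$ be i.i.d.\ and nondegenerate, $n\ge2$. The vector $X$ is preserved by a random matrix which is not a.s.\ a signed permutation matrix if and only if the law of $X_1$ is normal (with mean zero when $n=2$), gamma, or symmetric two-point.
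\end{thm}

\begin{proof}
Let $A$ preserve $X$, and suppose first that $|X_1|$ is nondegenerate. If $X_1$ is unbounded, (C1) holds. Otherwise (C2) holds. If $X_1$ is neither normal nor gamma, Theorem \ref{th1} shows that $A$ is monomial and that its nonzero entries take values $a$ with $aX_1\eqd X_1$. This forces $|a|=1$. If $X_1$ is normal with nonzero mean and $n=2$, then $A$ is orthogonal and fixes $(1,1)^T$, so it is a permutation matrix.

Suppose now that $|X_1|$ is constant, say $|X_1|=1$, and that $\mu=\E X_1\ne0$. Almost surely each row $a$ of $A$ satisfies $\la a,x\ra^2=1$ on $\{-1,1\}^n$. Then $a_ja_k=0$ for $j\ne k$. So $(AX)_i=\sigma_iX_{J_i}$, where the signs $\sigma_i$ and the indices $J_i$ are determined by $A$. Comparing means gives $\sigma_i=1$ a.s. For $i\ne k$ the covariance of $X_{J_i}$ and $X_{J_k}$ is $(1-\mu^2)\p\{J_i=J_k\}$, and it must vanish. So $A$ is a.s.\ a permutation matrix.

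Conversely, in the normal case take a small nontrivial rotation that fixes $\E X$. In the other cases keep $X_3,\dots,X_n$ and change the first two variables. For the gamma law with shape $\alpha$, use $\beta(X_1+X_2)$ and $(1-\beta)(X_1+X_2)$, where $\beta$ is an independent Beta$(\alpha,\alpha)$ variable. For the symmetric two-point law, use $X_1$ and $\sigma X_1$, where $\sigma$ is an independent symmetric sign.
\end{proof}

{\it The answer to the second question is negative.} This explains why the exponential law appears in (\ref{kv}).

\begin{thm}\label{th3}
Let $X_1,\dots,X_n$ be i.i.d.\ and nondegenerate, $n\ge2$. The vector $X$ is preserved by a random matrix with finitely many values which is not a.s.\ a signed permutation matrix if and only if the law of $X_1$ is normal (with mean zero when $n=2$), exponential, or symmetric two-point.
\end{thm}

\begin{proof}
Sufficiency follows from (\ref{kv}) and the normal and two-point examples in the last proof. For necessity, let $X_1$ be standard gamma with shape $\alpha\ne1$, and let $A$ preserve $X$ and take finitely many values $A_k$ with probabilities $p_k>0$. By Theorem \ref{th2} it is enough to show that every $A_k$ is a permutation matrix. Each $A_k$ is stochastic by Theorem \ref{th1}, and invertible because $X$ has a density. We use induction on $n$.

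Let $n=2$. The variable $\beta=X_1/(X_1+X_2)$ has the Beta$(\alpha,\alpha)$ law, and $\beta\eqd a_{11}\beta+a_{12}(1-\beta)$. Let $u_k<v_k$ be the two entries of the first row of $A_k$, in increasing order. Comparing densities, we find constants $C_k>0$ such that
\begin{equation}\label{beta}
\bigl(x(1-x)\bigr)^{\alpha-1}=\sum_kC_k\bigl((x-u_k)(v_k-x)\bigr)^{\alpha-1}\mathbf{1}_{(u_k,v_k)}(x)
\end{equation}
for all $x\in(0,1)$ other than the endpoints $u_k,v_k$. We must show that no endpoint $x_0$ lies in $(0,1)$.

Suppose that $\alpha$ is not an integer. By symmetry we may assume that $x_0=u_k$ for some $k$. Just to the right of $x_0$, equation (\ref{beta}) reads $(x-x_0)^{\alpha-1}f_1(x)=f_2(x)$, where $f_1,f_2$ are analytic at $x_0$ and $f_1(x_0)>0$. This is impossible.

Suppose that $\alpha\ge2$ is an integer. The derivative of order $2\alpha-3$ of $((x-u)(v-x))^{\alpha-1}$ is
\[
(-1)^{\alpha-1}(2\alpha-2)!\,\Bigl(x-\frac{u+v}{2}\Bigr).
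\]
Extend it by zero outside $(u,v)$. Its jumps at $u$ and at $v$ are then both equal to $(-1)^\alpha(2\alpha-2)!\,(v-u)/2$. So, when (\ref{beta}) is differentiated $2\alpha-3$ times away from the endpoints, the jumps of the terms at $x_0$ all have one sign and cannot cancel. The left side is a polynomial, and we have a contradiction.

Let $n\ge3$, and denote the columns of $A_k$ by $a_1^k,\dots,a_n^k$. Relation (\ref{gam}) reads
\begin{equation}\label{fin}
\sum_kp_k\prod_{j=1}^n\la t,a_j^k\ra^{-\alpha}=\prod_{i=1}^nt_i^{-\alpha}.
\end{equation}
Any identity of this form, with positive weights and nonzero nonnegative columns, becomes an instance of (\ref{gam}) when the columns are normalized to have sum one. Indeed, setting all $t_i=1$ shows that the new weights sum to one. So, by the induction hypothesis, all matrices in such an identity of dimension $2,\dots,n-1$ are monomial.

Let $B$ be a nonempty proper set of indices. In (\ref{fin}) replace $t_B$ by $\delta t_B$, multiply by $\delta^{\alpha|B|}$, and let $\delta\to0$. Since $A_k$ is invertible, at most $|B|$ of its columns are supported in $B$. Only the terms with exactly $|B|$ such columns survive, and we obtain
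\begin{equation}\label{face}
\sum_{k\text{ surviving}}p_k\prod_{j:\ (a_j^k)_{\bar B}=0}\la t_B,a_j^k\ra^{-\alpha}\prod_{j:\ (a_j^k)_{\bar B}\neq0}\la t_{\bar B},a_j^k\ra^{-\alpha}=\prod_{i=1}^nt_i^{-\alpha}.
\end{equation}
Setting all coordinates of $t_B$, or all those of $t_{\bar B}$, equal to one gives an identity of the form (\ref{fin}) in a smaller dimension.

Let $A_k$ have $e_1$ as a column. Its term survives for $B=\{1\}$. By the case of dimension $n-1$, its other columns, with their first coordinates removed, are positive multiples of $e_2,\dots,e_n$ in some order. Therefore its term survives for every $B=\{1,i\}$, $i\geq 2$, and by the case of dimension two $e_i$ is a column of $A_k$. So $A_k$ is a permutation matrix. Now (\ref{face}) with $B=\{1\}$ and all $t_i=1$ shows that these matrices have total probability one.
\end{proof}

{\it For the third question} the two vectors may have different lengths.

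\begin{thm}\label{th4}
Let $X$ and $Y$ be standardized vectors, each with independent nondegenerate components. Suppose that both satisfy {\rm (C1)} or both satisfy {\rm (C2)}. Random matrices $A$ and $A'$, independent of $X$ and $Y$, with $AX\eqd Y$ and $A'Y\eqd X$ exist if and only if:
\begin{enumerate}
\item the normal parts of $X$ and $Y$ have the same dimension, and their mean vectors have the same Euclidean norm;
\item the shapes of the gamma components have the same sum in $X$ and in $Y$;
\item the remaining components of $X$ and $Y$ have the same laws, up to order and nonzero factors.
\end{enumerate}
\end{thm}

\begin{proof}
For necessity, take $A,A',X,Y$ mutually independent. The map $(x,y)\mapsto(A'y,Ax)$ preserves the vector $(X,Y)$, so Theorem \ref{th1} applies to it. Its orthogonal block exchanges the two normal parts isometrically and takes one mean vector to the other. Its stochastic block shows that the sums of the gamma components of $X$ and of $Y$ have the same law. Its monomial block matches the remaining components.

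For sufficiency, use an orthogonal matrix on the normal part and a monomial matrix on the components that are neither normal nor gamma. Multiply the sum of the gamma components by an independent Dirichlet vector whose parameters are the required shapes.
\end{proof}

\section{Some concluding remarks}\label{s3}

Theorem \ref{th1} applies to the stationary laws of a Markov chain $x\mapsto Ax$ driven by i.i.d.\ matrices. Suppose that $A$ is not a.s.\ monomial, and is not a.s.\ block diagonal for any fixed nontrivial partition of the indices. Suppose also that the chain has a stationary law with independent nondegenerate components satisfying (C1) or (C2). Then all components are normal and a weighted sum of squares is conserved, or all are gamma and a weighted sum is conserved. The Kac walk \cite{Kac} and the energy exchange of Kipnis, Marchioro and Presutti \cite{KMP} (without reservoirs) are examples of the two cases.

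The examples below show that none of the hypotheses of Theorem \ref{th1} can simply be omitted.

\smallskip
{\it Independence of the forms is not enough.} Let $\log X_1$ be standard normal. Let $(\log a,\log b)$ be an independent normal vector with variances $2$ and covariance $-1$. Then $aX_1$ and $bX_1$ are independent.

\smallskip
{\it There must be as many forms as variables.} Let $X_1,X_2,X_3$ be i.i.d.\ with the hyperbolic secant law, and let $\varepsilon$ be an independent Bernoulli variable with mean $1/2$. By \cite{K19a}, the forms $(X_1+X_2)/2+\varepsilon X_3$ and $(X_1-X_2)/2+(1-\varepsilon)X_3$ are independent and have the law of $X_1$.

\smallskip
{\it Components with constant absolute value must be excluded.} Let $|X_1|=1$, let $X_2$ have any symmetric law, and let $a$ be an independent copy of $X_2$. Then $(X_1,aX_1)\eqd(X_1,X_2)$.

\smallskip
{\it The first moment in {\rm (C2)} cannot be replaced by any moment of lower order.} Fix $p\in(0,1)$. Let $S_1=\{1-\delta,1\}$ and $S_2=\{1,1+2\delta\}$, and list the points of $S_1\times S_2$ as
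\[
x^0=(1,1),\quad x^1=(1-\delta,1),\quad x^2=(1,1+2\delta),\quad x^3=(1-\delta,1+2\delta).
\]
Then $\delta^{-p}|\det(x^k,x^l)|^p\to|k-l|^p$ as $\delta\to0$. The limiting $4\times4$ matrix has determinant
\[
\bigl(3^p-(2^p+1)^2\bigr)\bigl(3^p-(2^p-1)^2\bigr)\ne0 .
\]
It takes the positive vector $(2^p,\,1+2^p-3^p,\,1+2^p-3^p,\,2^p)$ to a positive multiple of $(1,1,1,1)$. So for small $\delta>0$ there are $c_k>0$ with $\sum_kc_k|\det(x^k,x^l)|^p=1$ for every $l$. Let $X_3,\xi_0,\dots,\xi_3$ have characteristic function $e^{-|t|^p}$ and be independent of each other and of $(X_1,X_2)$. The variable
\[
L=\sum_{k=0}^3c_k^{1/p}\xi_k\det\bigl(x^k,(X_1,X_2)\bigr)
\]
is a linear form in $X_1,X_2$ with random coefficients. Given $(X_1,X_2)$, it has the law of $X_3$. Hence $(X_1,X_2,L)\eqd(X_1,X_2,X_3)$. Every $|X_j|$ is nondegenerate and has moments of all positive orders below $p$, but the conclusion of Theorem \ref{th1} fails.

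\smallskip
We have treated only real components. For vector components with operator coefficients, Wishart laws give further solutions of (\ref{main}), and we do not know the complete list.

\begin{thebibliography}{99}

\bibitem{CG} G.P. Chistyakov and F. G\"otze (2007). Independence of linear forms with random coefficients. {\it Probab. Theory Related Fields} 137, 1--24.

\bibitem{C} T.A. Courtade (2024). Rigid characterizations of probability measures through independence, with applications. arXiv:2403.06615.

\bibitem{F} G. Feldman (2025). Characterization of probability distributions on locally compact Abelian groups by the property of identical distribution of linear forms with random coefficients. arXiv:2510.02633.

\bibitem{H} H. Heyer (1977). {\it Probability Measures on Locally Compact Groups}. Springer, Berlin.

\bibitem{HM} G. H\"ogn\"as and A. Mukherjea (2011). {\it Probability Measures on Semigroups}, 2nd ed. Springer, New York.

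\bibitem{Kac} M. Kac (1956). Foundations of kinetic theory. {\it Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol. 3, 171--197.

\bibitem{KLR} A.M. Kagan, Yu.V. Linnik and C.R. Rao (1973). {\it Characterization Problems in Mathematical Statistics}. Wiley, New York.

\bibitem{KMP} C. Kipnis, C. Marchioro and E. Presutti (1982). Heat flow in an exactly solvable model. {\it J. Statist. Phys.} 27, 65--74.

\bibitem{K19a} L.B. Klebanov (2019). Linear statistics with random coefficients and characterization of hyperbolic secant distribution. arXiv:1905.09910.

\bibitem{K19b} L.B. Klebanov (2019). Characterizations of two-points and other related distributions. arXiv:1908.01865.

\bibitem{K22} L.B. Klebanov (2022). Independence of linear statistics with random coefficients and characterizations of geometric and Poisson distributions. arXiv:2210.01121.

\bibitem{KV} L.B. Klebanov and Z.E. Vol'kovich (2019). Some more results on characterization of the exponential distribution. arXiv:1911.11193.

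\bibitem{LL} R.G. Laha and E. Lukacs (1960). On a problem connected with quadratic regression. {\it Biometrika} 47, 335--343.

\bibitem{L55} E. Lukacs (1955). A characterization of the gamma distribution. {\it Ann. Math. Statist.} 26, 319--324.

\bibitem{McK} S. McKinlay (2012). A characterisation of transient random walks on stochastic matrices with Dirichlet distributed limits. arXiv:1212.4975.

\bibitem{MZ} A. Muratov and S. Zuyev (2013). Neighbour-dependent point shifts and random exchange models: invariance and attractors. arXiv:1308.3351.

\bibitem{Z58} A.A. Zinger (1958). Independence of quasi-polynomial statistics and analytical properties of distributions. {\it Theory Probab. Appl.} 3, 247--265.

\bibitem{ZL70} A.A. Zinger and Yu.V. Linnik (1970). Nonlinear statistics and random linear forms. {\it Trudy Mat. Inst. Steklov.} 111, 23--39.

\end{thebibliography}

\end{document}
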